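# Just Compare: Elementary Proofs That Convex Relaxation Identifies Sparse Signals in Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— The two main theorems of Tropp's paper "Just Relax" show that $\ell_1$ penalization and error-constrained $\ell_1$ minimization identify the significant atoms of a noisy sparse signal and select no others. This article proves both theorems, with the original constants and over the complex field, by comparing a putative solution with explicit competitors. The argument needs no subdifferentials, dual certificates, or Lagrange multipliers. The noiseless recovery theorem, which the original proof takes as an input, becomes a special case.**

**The penalization theorem is false as printed in one boundary case, where the Exact Recovery Coefficient is zero. We give a counterexample, prove what remains true, and characterize the dictionaries for which the printed statement holds.**

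***Index Terms*— Basis Pursuit, convex relaxation, Exact Recovery Coefficient, lasso, sparse approximation, support recovery**

## I. Introduction

A method for recovering a sparse signal from noisy data has two jobs:

1) It should ignore the elementary signals that took no part in the data.
2) It should estimate the coefficients of the others accurately.

Tropp [1] gave conditions under which $\ell_1$ methods do both. The usual proofs of such results rest on the optimality conditions of nonsmooth convex programming. We will see that the triangle inequality and Euclidean geometry are enough.

### A. Convex Relaxation

We observe a signal $s$ that is close to a combination of a few columns of a known matrix $\Phi$. To find those columns, we solve one of the programs

$$\min_b\ \tfrac12\|s-\Phi b\|_2^2+\gamma\|b\|_1, \qquad (\ell_1\text{-PENALTY})$$

$$\min_b\ \|b\|_1\quad\text{subject to}\quad\|s-\Phi b\|_2\le\delta. \qquad (\ell_1\text{-ERROR})$$

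The main result of [1] consists of one theorem for each program, numbered 8 and 14 there. Each says that the solution is unique, is supported in a prescribed index set, and is close to the least-squares coefficients on that set.

### B. Contributions

We prove both theorems from the definitions. Suppose that a coefficient vector places mass outside the prescribed set. Replacing each outside column by its projection onto the span of the inside columns reduces the $\ell_1$ norm, but it may increase the error.

- For ($\ell_1$-PENALTY), the reduction outweighs the increase. A step in a single coordinate then gives the coefficient bound.
- For ($\ell_1$-ERROR), the new vector may be infeasible, so we slide it toward the least-squares coefficients until it is feasible. The slide costs less $\ell_1$ norm than the projection saved.

The idea of comparing a vector with its projection is Tropp's [3], [4]. Our contribution is to carry it through to every conclusion of both theorems without optimality conditions. The largest gain comes from the slide, which replaces the whole Karush–Kuhn–Tucker (KKT) analysis of ($\ell_1$-ERROR). Section VI-A gives detailed credits and comparisons.

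One correction is unavoidable. Theorem 8 of [1] allows the Exact Recovery Coefficient to be zero, and then it can fail. We prove it as printed when the coefficient is positive, and we settle the zero case completely. Theorem 14 is proved as printed.

### C. Outline

Section II fixes notation, and Section III proves our only lemma. Sections IV and V treat the two programs. Section VI discusses related work, and the Appendix treats the boundary case.

## II. Background

### A. The Dictionary

The *atoms* $\varphi_\omega\in\mathbb C^d$ are unit vectors indexed by a finite set $\Omega$. They form the columns of $\Phi$. We write $\langle u,v\rangle=v^*u$, and $e_\omega$ denotes a standard basis vector of $\mathbb C^\Omega$. The norm of a matrix $A$ as a map from $\ell_p$ to $\ell_q$ is $\|A\|_{p,q}$. A maximum over an empty set is zero.

Throughout, $\Lambda\subset\Omega$ indexes linearly independent atoms, which form the matrix $\Phi_\Lambda$. Its pseudo-inverse is $\Phi_\Lambda^\dagger=(\Phi_\Lambda^*\Phi_\Lambda)^{-1}\Phi_\Lambda^*$, and $P=\Phi_\Lambda\Phi_\Lambda^\dagger$ is the orthogonal projector onto its range. We identify $\mathbb C^\Lambda$ with the vectors of $\mathbb C^\Omega$ supported in $\Lambda$. The *Exact Recovery Coefficient* is

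$$\eta=\mathrm{ERC}(\Lambda)=1-\max_{\omega\notin\Lambda}\|\Phi_\Lambda^\dagger\varphi_\omega\|_1 .$$

### B. Signals and Coefficients

Fix $s\in\mathbb C^d$. Its least-squares coefficients on $\Lambda$, its residual, and the largest correlation of the residual with an atom are

$$c=\Phi_\Lambda^\dagger s,\qquad r=(I-P)s,\qquad \rho=\|\Phi^*r\|_\infty .$$

In the notation of [1], these are $c_\Lambda$, $s-a_\Lambda$, and $\operatorname{maxcor}(r)\,\|r\|_2$. For $b\in\mathbb C^\Omega$, define the squared error and the *outside mass*:

$$E(b)=\|s-\Phi b\|_2^2,\qquad t(b)=\sum\nolimits_{\omega\notin\Lambda}|b_\omega| .$$

Every $x\in\mathbb C^\Lambda$ satisfies

$$E(x)=\|r\|_2^2+\|\Phi(x-c)\|_2^2, \tag{1}$$

$$\|x\|_p\le\|\Phi_\Lambda^\dagger\|_{2,p}\,\|\Phi x\|_2 . \tag{2}$$

The first relation is the Pythagorean theorem. The second holds because $x=\Phi_\Lambda^\dagger\Phi x$.

## III. The Fundamental Lemma

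For $b\in\mathbb C^\Omega$, let $\Pi b=\Phi_\Lambda^\dagger\Phi b\in\mathbb C^\Lambda$, so that $\Phi\Pi b=P\Phi b$. The lemma bounds what is gained and lost in passing from $b$ to $\Pi b$.

*Lemma 1 (Projection):* Let $b\in\mathbb C^\Omega$ and $t=t(b)$. Then

$$\|\Pi b\|_1\le\|b\|_1-\eta t, \tag{3}$$

$$E(\Pi b)\le E(b)+2\rho t. \tag{4}$$

Inequality (4) is strict if $\rho t>0$.

*Proof:* We have $\Pi e_\lambda=e_\lambda$ for $\lambda\in\Lambda$, and $\|\Pi e_\omega\|_1\le1-\eta$ for $\omega\notin\Lambda$. The triangle inequality gives (3).

Put $w=(I-P)\Phi b$. The vectors $s-\Phi\Pi b$ and $s-\Phi b$ have the same component in the range of $P$. Their orthogonal components are $r$ and $r-w$. Hence

$$E(\Pi b)-E(b)=2\operatorname{Re}\langle r,w\rangle-\|w\|_2^2 . \tag{5}$$

The number $\langle r,w\rangle=\langle\Phi^*r,b\rangle$ has modulus at most $\rho t$ because $\Phi^*r$ vanishes on $\Lambda$. This proves (4), strictly if $w\ne0$. If $w=0$, the difference (5) is zero, so (4) is again strict when $\rho t>0$. ∎

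## IV. $\ell_1$ Penalization

Fix $\gamma>0$, and write $L(b)=\frac12E(b)+\gamma\|b\|_1$.

*Theorem 2 (Tropp [1, Thm. 8], corrected at $\eta=0$):* Assume that $\eta\ge0$ and $\rho\le\gamma\eta$. Then the following statements hold.

- Exactly one solution $b_\star$ of ($\ell_1$-PENALTY) is supported in $\Lambda$.
- If $\eta>0$, the program has no other solution.
- The vector $b_\star$ obeys
$$\|b_\star-c\|_\infty\le\gamma\,\|(\Phi_\Lambda^*\Phi_\Lambda)^{-1}\|_{\infty,\infty}. \tag{6}$$
- Consequently, $b_\star(\lambda)\neq0$ whenever $|c_\lambda|$ exceeds the right-hand side of (6).

*Proof:* The function $L$ is continuous and coercive, so it has a minimizer. By Lemma 1, every $b$ satisfies

$$L(\Pi b)-L(b)\ \le\ (\rho-\gamma\eta)\,t(b)\ \le\ 0. \tag{7}$$

Thus some minimizer $b_\star$ lies in $\mathbb C^\Lambda$. Only one does, because (1) and the independence of the atoms make $L$ strictly convex on $\mathbb C^\Lambda$.

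Suppose that $\eta>0$ and $t(b)>0$. The first inequality in (7) is strict if $\rho>0$, and the second is strict if $\rho=0$. So $b$ is not a minimizer.

To prove (6), let

$$g=\Phi_\Lambda^*(s-\Phi b_\star)=\Phi_\Lambda^*\Phi_\Lambda\,(c-b_\star).$$

For $\lambda\in\Lambda$ and $\varepsilon>0$, expanding the square and applying the triangle inequality gives

$$0\le L(b_\star+\varepsilon g_\lambda e_\lambda)-L(b_\star)\le\varepsilon|g_\lambda|\left(\gamma-|g_\lambda|+\tfrac12\varepsilon|g_\lambda|\right).$$

Since $\varepsilon$ can be arbitrarily small, $|g_\lambda|\le\gamma$. Now (6) follows from $c-b_\star=(\Phi_\Lambda^*\Phi_\Lambda)^{-1}g$, and the last claim follows from (6). ∎

## V. Error-Constrained $\ell_1$ Minimization

### A. Performance of ($\ell_1$-ERROR)

Write $K=\|\Phi_\Lambda^\dagger\|_{2,1}$.

*Theorem 3 (Tropp [1, Thm. 14]):* Assume that $\eta>0$ and

$$\delta\ \ge\ \left[\|r\|_2^2+(K\rho/\eta)^2\right]^{1/2}. \tag{8}$$

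Then the following statements hold.

- The program ($\ell_1$-ERROR) has exactly one solution $b_\star$.
- This solution is supported in $\Lambda$.
- It obeys
$$\|b_\star-c\|_2\le\delta\,\|\Phi_\Lambda^\dagger\|_{2,2}. \tag{9}$$
- Consequently, $b_\star(\lambda)\ne0$ whenever $|c_\lambda|$ exceeds the right-hand side of (9).

Because $\rho=\operatorname{maxcor}(r)\,\|r\|_2$, the threshold (8) is identical to the one in [1].

### B. Example: Basis Pursuit

Taking $r=0$ and $\delta=0$ gives the noiseless theorem of [3], [6].

*Corollary 4 (Fuchs, Tropp):* If $\eta>0$ and $x\in\mathbb C^\Lambda$, then $x$ is the only minimizer of $\|b\|_1$ subject to $\Phi b=\Phi x$.

### C. Proof of Theorem 3

Set $R=(\delta^2-\|r\|_2^2)^{1/2}$, so that (8) reads $K\rho\le\eta R$. By (1), a vector $x\in\mathbb C^\Lambda$ is feasible exactly when

$$\|\Phi(x-c)\|_2\le R. \tag{10}$$

The feasible set is closed and contains $c$, so a solution exists.

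*Support.* Let $b$ be feasible with $t=t(b)>0$. We construct a feasible vector of smaller $\ell_1$ norm. Put $x=\Pi b$ and $D=\|\Phi(x-c)\|_2$. Relations (1) and (4) give $D^2\le R^2+2\rho t$. Multiplying by $K^2$ and using $K\rho\le\eta R$, we obtain

$$(KD)^2\ \le\ (KR)^2+2KR\,\eta t\ <\ (KR+\eta t)^2 .$$

Thus $K(D-R)<\eta t$. Now slide $x$ toward $c$ until (10) holds:

$$y=\begin{cases}x,& D\le R,\\[2pt] c+(R/D)(x-c),& D>R.\end{cases}$$

The vector $y$ is feasible, and $\|\Phi(y-x)\|_2=\max\{D-R,0\}$. By (2),

$$\|y-x\|_1\le K\max\{D-R,0\}<\eta t. \tag{11}$$

With (3), this gives $\|y\|_1<\|x\|_1+\eta t\le\|b\|_1$. Hence every solution lies in $\mathbb C^\Lambda$.

*Uniqueness.* Suppose that $b_1\ne b_2$ are solutions, so that their common $\ell_1$ norm is positive. Both lie in $\mathbb C^\Lambda$, so $\Phi b_1\ne\Phi b_2$. By the parallelogram law, their midpoint $m$ satisfies (10) strictly. For small $\varepsilon>0$, the vector $(1-\varepsilon)m$ is then feasible, and its $\ell_1$ norm is at most $(1-\varepsilon)\|b_1\|_1$. This contradicts optimality.

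*Distance.* By (2) and (10), $\|b_\star-c\|_2\le R\,\|\Phi_\Lambda^\dagger\|_{2,2}$. Since $R\le\delta$, we obtain (9) and the last claim. ∎

## VI. Discussion

### A. Comparison with Related Work

*1) Proofs by certificate:* The proof in [1], which builds on work of Fuchs [6], solves the problem restricted to $\Lambda$ and then certifies that the result is a global solution. A gap in the second step was repaired in [2]. Fuchs [7] and Wainwright [8] use the same strategy. It is now called the primal–dual witness method, and it remains in current use [9].

Written out in full, that method has four parts:

- computing the subdifferential of the objective;
- deriving the stationarity equation of the restricted problem;
- checking dual feasibility outside $\Lambda$;
- excluding other global minimizers.

The usual argument for the last part needs strict dual feasibility, which the hypothesis $\rho\le\gamma\eta$ does not supply. The restatement of Tropp's theorem in [10, Thm. 3.1], for instance, assumes $\rho<\gamma\eta$. One can also apply the optimality conditions directly to a global minimizer, as in [11, Ch. 7], but the subdifferential is still needed.

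In our proof, inequality (7) locates all minimizers at once, including when $\rho=\gamma\eta>0$. The one consequence of stationarity that we use is the familiar bound $\|g\|_\infty\le\gamma$, whose direct proof takes a line.

*2) Proofs by projection:* This is the closest earlier work. Tropp's proof of Corollary 4 in [3] uses the fact that $\Pi$ decreases the $\ell_1$ norm. As we recall them, the technical report [4] and its weighted adaptation [5] also compare a minimizer with its projection to obtain the support claim for ($\ell_1$-PENALTY), and then turn to subdifferentials for the coefficient bound. This attribution is from memory, and we claim no priority for (3), (4), or the comparison (7). Relative to that approach, our gain for Theorem 2 is modest: we remove the subdifferential calculus and resolve the equality cases.

*3) The constrained program:* Here the gain is large. The proof in [1, Sec. V-E] extracts a Lagrange multiplier from the restricted program and bounds it using the stationarity equation. It then invokes the support result for the penalized program and applies the KKT conditions again. For uniqueness, it appeals to Corollary 4, whose uniqueness assertion is cited from other papers. The general uniqueness criteria in [12] likewise proceed by reduction to Basis Pursuit. The support theorem in [13] is stated in terms of coherence and is weaker than Theorem 3.

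Section V-C uses none of these results, and it is independent of Theorem 2. It also covers the case $\delta=0$, $s\ne0$, in which the multiplier used in [1] does not exist. Restoring feasibility by moving toward an interior point is a classical way to prove error bounds [14]. We know of no earlier use of it to prove Theorem 3.

### B. Extensions

Because our comparisons apply to arbitrary vectors, they also control the outside mass of an inexact solution.

*Proposition 5:* Under the hypotheses of Theorem 2, every $b$ satisfies

$$(\gamma\eta-\rho)\,t(b)\le L(b)-L(b_\star).$$

Under the hypotheses of Theorem 3 with $R>0$, every feasible $b$ satisfies

$$(\eta-K\rho/R)\,t(b)\le\|b\|_1-\|b_\star\|_1 .$$

*Proof:* The first claim follows from (7) and $L(\Pi b)\ge L(b_\star)$. For the second, define $t$, $x$, $D$, and $y$ as in Section V-C. From $D^2\le R^2+2\rho t$ we get $D-R\le\rho t/R$. Then (3) and the first inequality in (11) give

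$$\|b_\star\|_1\le\|y\|_1\le\|b\|_1-\eta t+K\rho t/R. \qquad ∎$$

### C. Conclusions

Both theorems express one trade. Removing a unit of outside mass saves at least $\eta$ in $\ell_1$ norm and adds at most $\rho$ to half the squared error. The penalized program accepts the trade when $\rho\le\gamma\eta$, and the constrained program accepts it when $K\rho\le R\eta$.

Certificates remain useful for conditions that depend on the signs of a particular solution, such as the first condition of [1, Lem. 6]. Neither main theorem uses that condition, and we have not treated it.

## Appendix: May the ERC Vanish?

When $\eta=0$, the hypothesis of Theorem 2 becomes $\rho=0$. As printed, [1, Thm. 8] asserts its conclusions for every solution in this case too. That assertion is false.

*Example 6:* In $\mathbb C^3$, take

$$\varphi_1=(1,0,0),\quad\varphi_2=(0,1,0),\quad\varphi_3=\left(\tfrac12,\tfrac12,\tfrac1{\sqrt2}\right),\quad\varphi_4=\left(\tfrac12,\tfrac12,-\tfrac1{\sqrt2}\right).$$

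Let $\Lambda=\{1,2\}$, $s=(2,2,0)$, and $\gamma=1$. Then $\eta=\rho=0$ and $c=(2,2,0,0)$.

On $\mathbb C^\Lambda$, the objective separates into two copies of $\frac12|2-z|^2+|z|$, each minimized at $z=1$. By Theorem 2, the vector $(1,1,0,0)$ is therefore a global solution. Since $\varphi_1+\varphi_2=\varphi_3+\varphi_4$, the vector $(0,0,1,1)$ has the same error and the same $\ell_1$ norm, so it is a second solution. Its support is disjoint from $\Lambda$, and it violates (6).

The missing hypothesis is exactly the null space property familiar from noiseless recovery [15].

*Proposition 7:* Suppose that $\eta=0$. The following statements are equivalent.

1) For every $\gamma>0$ and every signal with $\rho=0$, the vector $b_\star$ of Theorem 2 is the only solution of ($\ell_1$-PENALTY).
2) Every nonzero $h$ with $\Phi h=0$ satisfies $\sum_{\lambda\in\Lambda}|h_\lambda|<t(h)$.

*Proof:* Assume 2), and let $b$ be a solution for a signal with $\rho=0$. By Lemma 1, neither term of $L$ increases under $\Pi$, so both are unchanged. In (5) we have $\langle r,w\rangle=0$, and hence $w=0$. Thus $h=b-\Pi b$ satisfies $\Phi h=0$ and $t(h)=t(b)$. If $h\ne0$, then

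$$\|\Pi b\|_1=\sum_{\lambda\in\Lambda}|b_\lambda-h_\lambda|<\sum_{\lambda\in\Lambda}|b_\lambda|+t(b)=\|b\|_1,$$

which is a contradiction. So $b\in\mathbb C^\Lambda$, and $b=b_\star$.

Conversely, suppose that $h$ violates 2). Write $h=x-z$, where $x$ is supported in $\Lambda$ and $z$ is supported outside it. Then $\Phi x=\Phi z$, $x\ne z$, and $\|z\|_1\le\|x\|_1$.

Choose $\sigma\in\mathbb C^\Lambda$ with $|\sigma_\lambda|=1$ and $x_\lambda=\sigma_\lambda|x_\lambda|$ for each $\lambda\in\Lambda$. Let $u=(\Phi_\Lambda^\dagger)^*\sigma$, so that $Pu=u$ and $\Phi_\Lambda^*u=\sigma$. Take $\gamma=1$ and $s=\Phi x+u$, for which $\rho=0$. Every $y\in\mathbb C^\Lambda$ satisfies

$$\begin{aligned}L(y)&=\tfrac12\|u-\Phi(y-x)\|_2^2+\|y\|_1\\ &\ge\tfrac12\|u\|_2^2-\operatorname{Re}\langle\sigma,y-x\rangle+\|y\|_1\\ &\ge\tfrac12\|u\|_2^2+\|x\|_1=L(x).\end{aligned}$$

Hence $x=b_\star$. Since $L(z)\le L(x)$, the vector $z$ is a second solution, and 1) fails. ∎
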